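# Phasing without Switch Errors in Graphs with Locality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Kamath, Suh and Tse showed that exact recovery of two communities from noisy parities needs no more samples on a ring of polylogarithmic radius $r$ than on the complete graph. We ask how many samples are needed when scattered errors are tolerated but the phase must be kept along the whole ring or line. Here locality has a price: the answer is of order $n\max\{1,(\log n)/r\}$. For $r\ll\log n$ there is an all-or-nothing transition at an explicit threshold, whose second-order term counts integer partitions. The Kesten–Stigum threshold of the complete graph survives if and only if $r\gg\log n$, and a linear-time algorithm with no spectral step then attains it. For $r=n^\beta$ with $\beta<5/6$, the limit exceeds the Kesten–Stigum value by a factor $1+r^{-2/5+o(1)}$.

## 1 Introduction

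In the censored block model [2], one infers binary labels from noisy measurements of whether two labels agree. When pairs are sampled from the complete graph, the problem has two thresholds. Recovering every label takes order $n\log n$ samples. Beating a random guess takes only order $n$ samples, with a sharp constant given by the Kesten–Stigum bound [4, 5].

Many applications only compare nearby nodes. Chen, Kamath, Suh and Tse [1] modelled this by sampling pairs within distance $r$ on a line or ring. They found that the exact recovery limit on rings does not depend on $r$ once $r\gtrsim\log^3n$, because the bottleneck is a single badly measured vertex.

This paper asks what becomes of the second threshold. A single bad vertex is now harmless. The danger is a *switch*, a place beyond which the estimate follows the complement of the truth. We determine the sharp limit for $r\ll\log n$ and for $r\gg\log n$, with efficient algorithms in both ranges. We also find how the limit leaves each extreme: through an explicit term $\pi^2/6$ on one side, and with exponent $2/5$ on the other.

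The closest earlier work is that of Kamath, Şaşoğlu and Tse [3], who treat exact recovery for bounded $r$. The straight cut behind our leading term for small $r$ already appears there as a bottleneck. For bounded range and degree, weak recovery is impossible in one dimension and can be possible in higher dimensions [9, 12, 13]. The sharp results for geometric block models [10, 11] concern logarithmic degree. To our knowledge, no earlier work locates the weak recovery limit on lines or rings of growing radius.

Several of our tools are borrowed. Sums over self-avoiding paths come from [6, 7, 8], and the travelling decoder is in the spirit of spatial coupling [19]. The diagram count is modelled on Sodin's analysis of band matrices [16], where the scales $r^{2/5}$ and $n^{5/6}$ also occur. One lower bound combines information percolation [14, 15] with the entropy of an exploration, as in [18]. Domains of length $e^{\Theta(r)}$ are familiar from the ferromagnetic Kac chain [17].

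Section 2 sets up the problem and Section 3 gives the algorithms and main results. Section 4 treats the near-critical regime and Section 5 lists open questions. All proofs are in the appendices.

## 2 Problem Formulation and a Motivating Application

### 2.1 Sampling Model

The measurement graph is the line $\mathcal L_r$ or the ring $\mathcal R_r$ on $n$ vertices, in which vertices at distance at most $r$ are adjacent. Throughout, $r\le n^\beta$ for a constant $\beta<5/6$.

The labels $x_i\in\{\pm1\}$ are independent and uniform. Each edge $(i,j)$ independently receives $\mathsf{Poisson}(\lambda)$ samples. A sample equals $x_ix_j$ with probability $1-\theta$ and $-x_ix_j$ otherwise, where $0<\theta<1/2$ is fixed. We write $Y$ for the data and $A_{ij}$ for the sum of the samples on $(i,j)$. Put
$$m=\lambda nr,\qquad d=2\lambda r .$$
On the ring, these are the expected numbers of samples in total and at a vertex.

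### 2.2 Goal: Keeping the Phase

The *overlap* of an estimate $\hat x\in\{\pm1\}^n$ is $|\langle\hat x,x\rangle|/n$. Divide the vertices into $\lceil\log n\rceil$ consecutive segments of nearly equal length. We call $\hat x$ *switch-free* if $\sum\hat x_ix_i$ is positive on every segment or negative on every segment.

Our lower bounds take a strong form. Let $I\ni i$ and $J\ni j$ be intervals at distance at least $n/\log^2n$. Let $G$ reveal the labels of each interval up to its own sign. We say that *the phase is lost* if
$$\sup_{I,J}\ \mathbb E\,\big|\mathbb E[x_ix_j\mid Y,G]\big|\to0 .$$
In that case every estimator has overlap tending to zero, as one sees by expanding the squared overlap. The signs of the sums on non-adjacent segments are also asymptotically uncorrelated. Hence the probability of being switch-free tends to zero.

### 2.3 Haplotype Phasing

In haplotype phasing, $x_i$ records which chromosome carries the $i$th variant, and sequencing reads link nearby variants. A long switch joins part of the maternal chromosome to part of the paternal one. The real-data experiments in [1] are scored by switch errors, although the theory there concerns exact recovery. Our question is the coverage at which long switches disappear.

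### 2.4 Metrics and Notation

Two measures of signal strength appear:
$$H=1-2\sqrt{\theta(1-\theta)},\qquad \eta=1-2\theta .$$
The first equals $1-e^{-\mathsf{KL}(0.5\|\theta)}$, so the exact recovery limit of [1] is $n\log n/(2H)$. The second gives the Kesten–Stigum sample size
$$m_{\rm KS}=\frac{n}{2\eta^2},$$
at which $d\eta^2=1$. The letters $c,C$ denote positive constants that may depend on $\theta$. "With high probability" means with probability $1-o(1)$.

## 3 Main Results

### 3.1 Algorithms

The two algorithms keep the stitching and expanding layouts of [1], with different local steps. On a ring they ignore the edges that wrap around.

**Algorithm 1: ML-Stitching.**

1. Cover the line by windows of $400r$ vertices, consecutive windows sharing $200r$ vertices.
2. Compute a maximum likelihood estimate in each window by dynamic programming.
3. From left to right, flip each estimate if it disagrees with the previous one on most of their common vertices. Label each vertex from the first window containing it.

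This takes time $O(m+nr2^r)$. In both algorithms, the $O(r)$ leftover vertices are labelled arbitrarily.

The second algorithm has constant parameters $L,t,D$. Cut the line into blocks $B_0,B_1,\dots$ of $Lr$ vertices. The *head* and *tail* of a block are its first and last $\lfloor r/2\rfloor$ vertices. A path from $i\in B_j$ is *admissible* if it is self-avoiding, takes $t$ steps inside $B_j$ to reach the head, and then takes one step into the tail of $B_{j-1}$.

Let $j_*=\lceil\log r\rceil$. Set $D_j=\infty$ for $j\le j_*$, and $D_j=\max\{D,\,2^{j_*+1-j}\log r\}$ afterwards.

**Algorithm 2: Path-Expanding.**

1. Put independent standard Gaussians $z_i$ on the tail of $B_0$.
2. For $j=1,2,\dots$, let $\nu$ be the mean square of $z$ on the tail of $B_{j-1}$. Clip these values at $\pm D_j\sqrt\nu$ to obtain $y$. For $i\in B_j$ set
$$z_i=\sum_\gamma y_{\mathrm{end}(\gamma)}\prod_{e\in\gamma}A_e .$$
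The sum is over admissible paths from $i$ that avoid all vertices with more than $D_j$ samples on the edges available to this step.
3. Let $\sigma_j^2$ be the mean square of $z$ on $B_j$. Draw independent signs $\hat x_i$ with mean $z_i/(D_j\sigma_j)$, clipped to $[-1,1]$.

### 3.2 Theoretical Guarantees: Short Radius

Define
$$m^*=\frac nH\left[\frac{\log n}{r+1}+\sqrt{\Big(\frac{\log n}{r+1}\Big)^2+\frac{\pi^2}6}\ \right].\tag{1}$$

**Theorem 1.** *There are $c_0,c_1>0$, depending only on $\theta$, such that the following holds for every fixed $0<\epsilon<1/4$. Let $1\le r\le c_0\log n$ and $\zeta=n^{-c_1/r}$.*

*If $m\ge(1+\epsilon+\zeta)m^*$, then ML-Stitching is switch-free with high probability and has expected overlap at least $1-\zeta-o(1)$.*

*Conversely, if $m\le(1-\epsilon-\zeta)m^*$, then the phase is lost.*

**Remark 1.** If $r=o(\log n)$, then $\zeta\to0$, and the best overlap jumps from $0$ to $1$ at
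$$m^*\sim\frac{2n\log n}{(r+1)H}.$$
The algorithm runs in time $n^{1+o(1)}$ at this sample size. If $r=\kappa\log n$ with $\kappa$ small, the term $\pi^2/6$ has relative effect of order $\kappa^2$, while the uncertainty $\zeta$ is only $e^{-c_1/\kappa}$.

**The bottleneck.** A straight switch changes the parity of $\binom{r+1}2$ edges, and each edge costs $\lambda H$ in the error exponent. A switch may also be ragged. Narrow ragged switches correspond to integer partitions, and a partition of $k$ cuts $2k$ extra edges. This suggests a switch probability of about
$$e^{-\lambda H\binom{r+1}2}\prod_{k\ge1}\big(1-e^{-2\lambda Hk}\big)^{-1}\approx\exp\Big\{-\lambda H\tbinom{r+1}2+\frac{\pi^2}{12\lambda H}\Big\}.$$
Setting this equal to $1/n$ leads to (1). The converse shows that the entropy of the partitions is a real obstruction to every estimator.

### 3.3 Theoretical Guarantees: Long Radius

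**Theorem 2.** *For each fixed $\epsilon>0$ there are constants $C,c,L,t,D$ with the following property. Suppose that $r\ge C\log n$ and $m\ge(1+\epsilon)m_{\rm KS}$, and thin the samples to equality. Then Path-Expanding runs in expected time $O(n)$. With high probability, its output is switch-free and has overlap at least $c$.*

*Conversely, there is $c_2=c_2(\beta)>0$ such that, for every $r$, the phase is lost if*
$$m\le\Big(1+c_2\min\Big\{1,\frac{\log n}r\Big\}^{2/5}\Big)m_{\rm KS}.\tag{2}$$

**Corollary 1.** *For all $r$, the number of samples needed for weak recovery, or for switch-free recovery, is of order $n\max\{1,(\log n)/r\}$. It is asymptotic to $m_{\rm KS}$ if and only if $r/\log n\to\infty$.*

**Interpretation.** A random start has correlation about $r^{-1/2}$ with the truth. Each block multiplies a small correlation by a constant, so the first $O(\log r)$ blocks do the job of spectral initialization. Each later block fails with probability $e^{-\Omega(r)}$.

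## 4 Extension: The Near-Critical Regime

The exponent in (2) cannot be improved.

**Theorem 3.** *Let $r=\lfloor n^\beta\rfloor$ with $0<\beta<5/6$, and fix $\delta>0$. If $m\ge(1+r^{-2/5+\delta})m_{\rm KS}$, then some estimator is switch-free with high probability. Hence the limit for switch-free recovery is $(1+r^{-2/5+o(1)})m_{\rm KS}$.*

Here is the heuristic for the exponent. When $d\eta^2=1+\epsilon$, information spreads like a percolation cluster of density $\epsilon$ and correlation length $r/\sqrt\epsilon$. Making that cluster subcritical costs $\epsilon^2$ for each of its vertices. A break therefore costs $\epsilon^{5/2}r$, which must be compared with $\log n$.

## 5 Discussion

The exact recovery limit on rings is insensitive to the radius, but the limit for keeping the phase changes form at $r\asymp\log n$. Three questions remain open.

* For $r=\kappa\log n$ with $\kappa$ neither small nor large, we know the limit only up to a constant factor. For fixed $\kappa$ we have not proved that the transition is exactly sharp.
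* We expect (2) to give the correct power of $\log n$, whereas Theorem 3 loses a factor $r^{o(1)}$.
* The estimator of Theorem 3 sums over long self-avoiding paths, and we do not claim that it runs in polynomial time.

## Appendix A. Preliminaries

When analysing an algorithm we assume $x=\mathbf 1$, which amounts to multiplying each sample by $x_ix_j$. Samples can always be thinned, so a lower bound at one value of $m$ holds at all smaller values. Put
$$s=\lambda H,\qquad\tau=sr=\frac{Hm}n,\qquad q=e^{-2s},\qquad\Phi(\tau)=(r+1)\Big(\frac\tau2-\frac{\pi^2}{12\tau}\Big).$$
The value $\tau^*=Hm^*/n$ solves $\Phi(\tau^*)=\log n$ and satisfies $\tau^*\ge(\log n)/r$. Since $\Phi(\tau)/\tau$ is increasing,
$$\Phi(a\tau^*)\ge a\log n\quad(a\ge1),\qquad\Phi(a\tau^*)\le a\log n\quad(0<a\le1).\tag{3}$$

For a sign pattern $\sigma$ on an interval, let $\mathrm{cut}(\sigma)$ count the edges whose ends have different signs. Let $\mathrm{inv}(\sigma)$ count the pairs $i<j\le i+r$ with $(\sigma_i,\sigma_j)=(-,+)$. A *wall* is a pattern whose first $r$ entries are $+$ and whose last $r$ entries are $-$.

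**Lemma 1.** *Every wall has $\mathrm{cut}(\sigma)=\binom{r+1}2+2\,\mathrm{inv}(\sigma)$.*

*Proof.* For each $k\le r$, each of the $k$ residue classes modulo $k$ starts with $+$ and ends with $-$. It therefore has one more change from $+$ to $-$ than from $-$ to $+$. ∎

**Fact 1** ([20, Chapter 3]). Let $a+b\le r$. The sum of $q^{\rm inv}$ over words with $a$ pluses and $b$ minuses is $\prod_{k=1}^a\frac{1-q^{b+k}}{1-q^k}$. Comparison with an integral gives
$$\frac{\pi^2}{12s}-C\log(2+1/s)\le\sum_{k\ge1}\log\frac1{1-q^k}\le\frac{\pi^2}{12s}.$$

**Fact 2.** (a) [22] Let $F$ be a function of a Poisson process of total intensity $\Lambda$, and suppose that adding a point changes $F$ by at most $b$. Then
$$\mathbb P(|F-\mathbb EF|\ge u)\le2\exp\Big\{-\frac u{2b}\log\Big(1+\frac u{b\Lambda}\Big)\Big\}.$$

(b) [21] Let $S$ be a sum of independent centred vectors in a Hilbert space, each of norm at most $b$, with $\mathbb E\|S\|^2\le v$. Then $\mathbb P(\|S\|\ge u)\le2\exp\{-u^2/(2v+2bu/3)\}$. By a limit, the same holds for centred compound Poisson sums with jumps of norm at most $b$.

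**Fact 3** ([14]). Let $\tilde Y$ replace each sample by the true parity with probability $\eta^2$, and by an erasure otherwise. For every prior on $x$ and every function $U$ of $x$, we have $I(U;Y)\le I(U;\tilde Y)$.

## Appendix B. Performance Guarantees of ML-Stitching

Say that a window *fails* if its estimate contains at least $50r$ entries of each sign.

**Lemma 2.** *There is $\tau_0$ such that, for all $r$ and all $\tau\ge\tau_0$, a window fails with probability at most*
$$Cr\exp\{-\Phi(\tau)+Cre^{-\tau/2}\}.$$
*The expected fraction of minority signs in a window is at most $C(e^{-\tau/4}+1/(\tau r))$.*

Suppose that no window fails. Correctly oriented neighbouring estimates then disagree on fewer than $100r$ of their $200r$ common vertices. So every stitch is correct, and fewer than a quarter of the labels in each half-window are wrong.

Under the hypothesis of Theorem 1, we have $Cre^{-\tau/2}\le\zeta\log n$ and $Ce^{-\tau/4}\le\zeta$, provided that $c_1$ and then $c_0$ are small. There are at most $n/r$ windows, so (3) and Lemma 2 prove the first half of Theorem 1. Taking $\tau=C\max\{1,(\log n)/r\}$ gives the upper bound on the order in Corollary 1.

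*Proof of Lemma 2.* By the Chernoff bound, a pattern $\sigma$ is at least as likely as the truth with probability at most $e^{-s\,\mathrm{cut}(\sigma)}$. We sum this over failing patterns. Those with $\mathrm{cut}(\sigma)>2r^2$ contribute at most $2^{400r}e^{-2\tau r}\le e^{-\Phi(\tau)}$. So assume that $\mathrm{cut}(\sigma)\le2r^2$.

*Step 1: finding a wall.* Split the window into 400 cliques of $r$ vertices. Call a clique *pure* if its minority has at most $r/4$ vertices.

* An impure clique contains more than $3r^2/16$ cut edges, so there are at most 10 of them.
* Take two adjacent pure cliques of opposite signs, with minorities $k,k'$. They span at least $\frac34r(k+k')+\big(\frac{r^2}2-r(k+k')\big)_+\ge\frac38r^2$ cut edges. So there are at most 10 such pairs.
* The minorities of all pure cliques together have at most $3r$ vertices.

If no two pure minus cliques were adjacent, there would be at most 21 of them, and hence at most $34r$ minus signs. The same holds for plus. A failing pattern thus has two adjacent pure plus cliques and two adjacent pure minus cliques. There are $O(1)$ choices for their positions, and by symmetry we take the plus pair to be on the left.

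Consider the stretch from the first of these four cliques to the last. Each clique outside it contributes a factor of at most
$$\sum_k\binom rke^{-sk(r-k)}\le2(1+e^{-\tau/2})^r.\tag{4}$$
Correcting the $k$ minority signs in an end clique of the stretch lowers the cut inside the stretch by at least $k(r-k)-kr/4\ge kr/2$. So each end clique contributes at most $(1+e^{-\tau/2})^r$, and we are left with a wall. By Lemma 1, it remains to show that
$$\sum_{\text{walls}}q^{\mathrm{inv}(\sigma)}\le Cr\exp\Big\{\fr 	ac{\pi^2}{12s}+Cre^{-\tau/2}\Big\}.\tag{5}$$

*Step 2: counting walls.* For $r<4$, (5) is trivial. Otherwise let $a_j$ count the minus signs in $(j-r,j]$. This count goes from $0$ to $r$ in steps of size at most one. Let $j_0$ be the last index with $a_{j_0}=\lceil r/2\rceil$. A plus at $j+1$ forms $a_j$ inversions, so each plus to the right of $j_0$ forms at least $r/2$.

Suppose that $a_j>3r/4$ for some $j\le j_0$. The descent to $\lceil r/2\rceil$ then needs at least $r/8$ pluses, each forming at least $r/2$ inversions. Such walls contribute at most $2^{400r}q^{r^2/16}\le1$.

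For every other wall, each minus at a site $i\le j_0-r$ forms at least $r/4$ inversions. These inversions, those ending to the right of $j_0$, and those inside $(j_0-r,j_0]$ are all distinct. Summing over $j_0$ and using Fact 1 bounds the total by
$$400r\,e^{\pi^2/(12s)}(1+q^{r/4})^{400r}.$$
This proves (5).

*Step 3: the error fraction.* Applying (4) with $s/2$ in place of $s$ shows that the estimate satisfies
$$\mathbb P(\mathrm{cut}\ge u)\le e^{-su/2}\big[2(1+e^{-\tau/4})^r\big]^{400}.$$
Hence $\mathbb E\,\mathrm{cut}\le C(1+re^{-\tau/4})/s$. The minority has at most $C\,\mathrm{cut}/r$ vertices. This is trivial if $\mathrm{cut}\ge3r^2/16$, and otherwise all cliques are pure with the same sign. ∎

## Appendix C. Performance Guarantees of Path-Expanding

Here $d\eta^2=1+\epsilon$. Let $P$ be the adjacency matrix of one block divided by $2r$, and let $\rho\ge1-1/L$ be its largest eigenvalue. Fix $L$ so that
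$$\omega:=(d\eta^2\rho)^{-1}<1.$$
A fixed power of $P$ has all entries of order $1/r$. It follows that $P^u\mathbf 1\asymp\rho^u$ entrywise for all $u\ge0$, and that $P^u(i,a)\asymp\rho^u/r$ for $u\ge u_0(L)$.

### C.1 One block

Condition on the input $y$, which has mean $\mu$ and mean square $\nu$. The samples used in this step are independent of $y$. The algorithm is invariant under positive scaling. We may therefore rescale $z$ so that, with no cap on degrees, its mean on the new tail has expectation $\mu$.

**Lemma 3.** *There are constants $C_1$ and $t$ such that, for large $r$ and with no cap,*
$$\mathbb Ez_i=h_i\mu,\quad C_1^{-1}\le h_i\le C_1,\qquad\mathbb Ez_i^2\le C_1\mu^2+\frac\nu{32},\qquad|\mathrm{Cov}(z_i,z_{i'})|\le\frac{C_t\nu}r\quad(i\ne i').$$

*Proof.* We have $\mathbb EA_e=\lambda\eta$ and $\mathbb EA_e^2=\lambda+\lambda^2\eta^2$. Every head vertex is adjacent to the whole previous tail. So, before rescaling, $\mathbb Ez_i$ is $\mu$ times a number of order $(d\eta\rho)^t$.

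For the second moment, consider pairs of paths from $i$. Pairs that share $u\le t$ initial edges and are otherwise vertex-disjoint contribute at most $C\omega^u\mu^2$ after rescaling. Here we use $\sum_{b\ne b'}y_by_{b'}\le(\sum_by_b)^2$. Identical pairs contribute at most $C\omega^t\nu$. The constant $C$ does not depend on $t$.

In every other pair, the union has more edges than free vertices. The same is true of two paths from distinct fixed starting points that share an edge. Each edge has weight $O(1/r)$, each free vertex has $O(r)$ positions, and $|y_by_{b'}|\le(y_b^2+y_{b'}^2)/2$. These pairs therefore contribute $O_t(\nu/r)$. Taking $t$ large finishes the proof. ∎

### C.2 The first blocks create a seed

Let $\mu_j$ and $\nu_j$ be the mean and mean square of $z$ on the tail of $B_j$. For $j\le j_*$ the recursion is linear and $\mu_j$ is a martingale. Lemma 3 gives
$$\mathbb E\mu_j^2\le\mathbb E\mu_{j-1}^2+\frac{C_2}r\mathbb E\nu_{j-1},\qquad\mathbb E\nu_j\le C_1\mathbb E\mu_{j-1}^2+\frac1{32}\mathbb E\nu_{j-1}.$$
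So $\mathbb E\mu_j^2+2C_2\mathbb E\nu_j/r$ grows by a factor of at most $1+O(1/r)$ per step. From the Gaussian start, this gives $\mathbb E\mu_j^2=O(1/r)$ and then $\mathbb E\nu_{j_*}=O(1/r)$.

Write $\mu_{j_*}=\langle g,z^{(0)}\rangle$, where $z^{(0)}$ is the starting vector and $g$ depends only on the samples. The same inequalities, started from $\mathbf 1$, show that $\langle g,\mathbf 1\rangle$ has mean one and variance $O(j_*/r)$. Hence $\|g\|^2\ge1/r$ with high probability.

Given $g$, the variable $\mu_{j_*}$ is $N(0,\|g\|^2)$. So $\nu_{j_*}/\mu_{j_*}^2$ is bounded in probability, and is at most $\log r$ with high probability. By symmetry we assume $\mu_{j_*}>0$.

### C.3 Later blocks keep the phase

**Lemma 4.** *Let $\Delta=D_j$ be finite and sufficiently large. Suppose that $\mu_{j-1}>0$ and $\nu_{j-1}\le\Delta\mu_{j-1}^2$. Then, except with probability $C\exp(-r/\Delta^{C_t})$, we have $\mu_j>0$ and $\nu_j\le\Delta\mu_j^2/2$, and the mean of $z$ on $B_j$ is at least $\sigma_j/(2C_1\sqrt\Delta)$.*

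*Proof.* Write $\nu=\nu_{j-1}$. Clipping changes the mean by at most $\sqrt\nu/\Delta$. So the mean $\mu$ of $y$ is positive and satisfies $\nu\le2\Delta\mu^2$.

Let $W$ count the admissible paths of samples from $i$ that the cap removes. By Cauchy–Schwarz and the exchangeability of the tail vertices, the cap changes $z_i$ by at most $C_t\nu\,\mathbb EW^2$ in mean square. The number of samples within $t+2$ steps of $i$ has bounded moments of all orders, and it exceeds $\Delta$ whenever $W>0$. Hence $\mathbb EW^2\le C_t\Delta^{-4}$.

With the cap in place, adding one sample changes a sum of the $z_i$ by at most $\Delta^{C_t}\sqrt\nu$. It changes a sum of their squares by at most $\Delta^{C_t}\nu$. The total intensity is $O(r)$, so Fact 2(a) applies.

With the stated probability, the means on the block and on its tail are then within $\sqrt\nu/\Delta^2$ of their expectations, and the mean squares are within $\nu/\Delta^2$. Lemma 3 gives $\mu_j\ge0.9\mu$, a block mean of at least $\mu/(2C_1)$, and
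$$\nu_j,\ \sigma_j^2\le2C_1\mu^2+\nu/8\le0.3\Delta\mu^2 .$$
These imply the claims. ∎

We apply Lemma 4 repeatedly. After $O(\log\log r)$ steps, whose total failure probability is $o(1)$, we reach $D_j=D$. Each later step fails with probability $O(e^{-cr})$, which is $o(1/n)$ when $r\ge C\log n$.

On each of these later blocks, the rounded labels have expected mean at least $(2C_1D^{3/2})^{-1}-D^{-2}$. This is a positive constant for large $D$. The initial $O(r\log r)$ vertices form a vanishing part of one segment, so Hoeffding's inequality gives the recovery claims of Theorem 2.

Finally, the sample graph has $O(n)$ paths of length at most $t+1$ in expectation. This gives the running time.

## Appendix D. Achievability in the Near-Critical Regime

### D.1 The estimator

We may assume that $\delta$ is small and that $d\eta^2=1+\epsilon$ with $\epsilon=r^{-2/5+\delta}$. Let $t$ be the least perfect square above $\epsilon^{-1}\log^2n$, and put
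$$N=r\sqrt t,\qquad\vartheta=\frac{t^3}N=\frac{t^{5/2}}r\le r^{-2\delta},\qquad\alpha=\frac\delta6.$$

Set each sample aside as *fresh* with probability $\epsilon/4$. Let $p$ be the probability that an edge retains a sample, and let $d_0=2rp$. Then $d_0\eta^2\ge1+\epsilon/2$. Let $X_e$ be the first retained sample on $e$ divided by $d_0\eta$, or zero if there is none. Define
$$M_{ab}=\frac1t\sum_\gamma\prod_{e\in\gamma}X_e,$$
summing over self-avoiding paths in $\mathcal L_r$ from $a$ to $b$ with length in $(t,2t]$.

Leave out $\lceil N\log n\rceil$ vertices at each end. Cut the rest into regions $U_0,U_1,\dots$ of $N$ vertices, and cut each region into $\sqrt t$ *cells* of $r$ vertices.

For distinct $a,b$ in the same cell, let $F_{ab}$ be the sum of their fresh samples divided by $\epsilon\lambda\eta r/4$. All other entries of $F$ are zero. Thus $\mathbb EF=\Pi-I/r$, where $\Pi$ averages over cells.

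A *trajectory* starts from a vector on $U_0$ and evolves by
$$z^{(j+1)}=M_{U_{j+1},U_j}Fz^{(j)}.$$
Among the $N$ trajectories that start from coordinate vectors, select the one with the largest sup norm at time $j_1=\lceil\log^2n\rceil$. For $i\in U_j$ with $j\ge j_1$, draw a sign $\hat x_i$ with mean $z^{(j)}_i/\|z^{(j)}\|_\infty$. Use fair coins elsewhere, and also on cells that straddle two segments.

### D.2 Bounds on the path matrix

Write $\bar z_S$ for the mean of $z$ on a cell $S$. Let $\mathfrak R$ consist of the linear maps
$$z\mapsto\bar z_S,\qquad z\mapsto z|_S/\sqrt{rt},\qquad z\mapsto z_a/t,$$
over all cells $S$ and vertices $a$.

**Lemma 5.** *With high probability, the following hold for all $j$.*

*(a) For cells $S\subset U_{j+1}$ and $S'\subset U_j$, the number $T_{SS'}=r^{-1}\sum_{a\in S,b\in S'}M_{ab}$ lies in $[c/\sqrt t,C/\sqrt t]$.*

*(b) For $R,R'\in\mathfrak R$ acting on $U_{j+1}$ and $U_j$, we have $\|RMR'^{\top}\|_{\rm F}\le r^\alpha/N$.*

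The proof is in Appendix F. From now on we condition on these events.

### D.3 Propagation

Define
$$\|z\|_*=\max\Big\{\max_S|\bar z_S|,\ r^{-2\alpha}\max_{R\in\mathfrak R}\|Rz\|\Big\}.$$
Consider a step $z\mapsto z'$ of a trajectory with a fixed start, scaled so that $\|z\|_*=1$. The vector $z$ is independent of the fresh samples in its own region.

By Lemma 5(b), the centred sum $RM(F-\mathbb EF)z$ has total variance at most
$$\frac{Ct}r\sum_S\|(RM)|_S\|_{\rm F}^2\,\|z|_S\|^2\le\frac{Ct}r\cdot\frac Nr\cdot\frac{r^{2\alpha}rt}{N^2}\cdot r^{4\alpha}rt=Cr^{6\alpha}\vartheta .$$
Its jumps have norm at most $Ct\cdot(r^\alpha t/N)\cdot r^{2\alpha}t=Cr^{3\alpha}\vartheta$. Both bounds are $O(r^{-\delta})$. By Fact 2(b), the sum has norm at most $r^{-\delta/4}$ except with probability $n^{-\omega(1)}$.

Lemma 5(b) also gives $\|RMz\|/r\le r^{3\alpha}t/r=o(1)$ and $\|RM\Pi z\|\le r^\alpha$. Therefore
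$$\bar z'_S=\sum_{S'}T_{SS'}\bar z_{S'}+o(\|z\|_*),\qquad r^{-2\alpha}\|Rz'\|=o(\|z\|_*).\tag{6}$$
By a union bound, (6) holds uniformly along all $N$ candidate trajectories. It also holds along the trajectory $w$ started from $\mathbf 1$.

Call a nonzero $z$ *aligned* if $\bar z_S\ge c_3\|z\|_*$ for every cell, where $c_3=c/(2C)$ with the constants of Lemma 5(a). Suppose that all cell means of $z$ exceed some fixed positive multiple of $\|z\|_*$. Then (6) shows that $z'$ is aligned. In particular, alignment persists, and $w$ is always aligned.

### D.4 The selected trajectory is aligned

For a candidate trajectory, put $f_S=\bar z_S/\bar w_S$ and
$$\varrho=\max\Big\{\max_S|f_S|,\ r^{-2\alpha}\max_R\|Rz\|/\|w\|_*\Big\}\asymp\|z\|_*/\|w\|_* .$$
By (6), one step replaces $f$ by $Kf+o(\varrho)$, where $K$ is a stochastic matrix with entries at least $c/\sqrt t$. It also makes the second term in the definition of $\varrho$ equal to $o(\varrho)$.

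Such a matrix $K$ contracts $\max f-\min f$ by a fixed factor. After a constant number of steps, this difference is at most one tenth of the initial $\varrho$. At that point either $\varrho$ has halved, or $f$ has one sign and modulus at least $0.4$ times the initial $\varrho$. In the second case $\pm z$ is aligned from the next step on.

Consequently, a candidate that is not aligned up to sign at time $j_1$ has $\|z\|_\infty\le n^{-\omega(1)}\|w\|_\infty$. The candidates sum to $w$, so the selected one has sup norm at least $\|w\|_\infty/N$. It is therefore aligned, with one fixed sign, at all times $j\ge j_1$.

Up to that sign, the rounded labels on each cell that is not labelled by coins have expected mean at least $c_3r^{-2\alpha}/t\ge r^{-2/5}$. Since $\beta<5/6$, coins label a vanishing part of each segment. The sum over a segment thus has mean $\Omega(nr^{-2/5}/\log n)$, far above $\sqrt{n\log n}$. Hoeffding's inequality completes the proof of Theorem 3.

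## Appendix E. Lower Bounds

### E.1 Short radius

A *junction* consists of $r$ vertices labelled $+$, then $2a$ free vertices with uniform labels, then $r$ vertices labelled $b\in\{\pm\}$. Here $a=\lfloor r/4\rfloor$. Let $\mathbb P_b$ be the law of its samples, and let
$$\Omega=\sum_Y\min\{\mathbb P_+(Y),\mathbb P_-(Y)\}.$$

**Lemma 6.** *If $\tau$ is sufficiently large and $\tau r=O(\log n)$, then*
$$\Omega\ge\exp\{-\Phi(\tau)-Cre^{-c\tau}-O(\sqrt{\log n})\}.$$

*Proof.* Let $\mathbb P_{u,b}$ be the law given the free labels $u$. For a pair $(u,u')$, let $\sigma$ be the wall that equals $u_iu'_i$ on the free vertices. Then
$$\sqrt{\mathbb P_{u,+}\mathbb P_{u',-}}=e^{-s\,\mathrm{cut}(\sigma)}\,\mathbb Q_{u,u'},$$
where $\mathbb Q_{u,u'}$ is a probability law. Under it, cut edges receive fair signs at rate $\lambda(1-H)$, and other edges are sampled as under $\mathbb P_{u,+}$.

Under $\mathbb Q_{u,u'}$, the variable $\log(\mathbb P_{u,+}/\mathbb P_{u',-})$ has mean zero and variance $O(\lambda r^2)$. So its modulus is $O(\sqrt{\log n})$ with probability at least $3/4$.

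The data nearly determine the pair $(u,u')$. Each free vertex $i$ has at least $r/2$ neighbours in each end group. Sum its samples to the left group and to the right group. One sum has mean zero. The other has mean of sign $u_i$ and modulus at least $\lambda\eta r/2$, and it is the left sum exactly when $\sigma_i=+$.

The sum of larger modulus therefore identifies $(u_i,u'_i)$, except with probability $4e^{-c\tau}$. By Markov's inequality, with probability at least $3/4$ this guess is wrong on at most a fraction $16e^{-c\tau}$ of the free vertices. The pair then lies in a list determined by $Y$, whose size is at most $\Lambda=\exp(Cre^{-c'\tau})$.

Let $\mathcal A_{u,u'}$ be the intersection of the two events, so that $\mathbb Q_{u,u'}(\mathcal A_{u,u'})\ge1/2$. Every pair satisfies
$$\min\{\mathbb P_+,\mathbb P_-\}\ge4^{-a}\min\{\mathbb P_{u,+},\mathbb P_{u',-}\}.$$
Each $Y$ belongs to at most $\Lambda$ of the events $\mathcal A_{u,u'}$. Summing over pairs and using Lemma 1 gives
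$$\Omega\ge\frac{e^{-O(\sqrt{\log n})}}{2\Lambda}\,e^{-s\binom{r+1}2}\sum_\sigma q^{\mathrm{inv}(\sigma)}.$$
By Fact 1, the logarithm of the last sum is at least
$$\sum_{k\ge1}\log\frac1{1-q^k}-2\sum_{k>a}\log\frac1{1-q^k}\ge\frac{\pi^2}{12s}-C\log(2+r)-Cre^{-\tau/2}.$$
This proves the lemma. ∎

Now take $m=(1-\epsilon-\zeta)m^*$. For suitable $c_0$ and $c_1$, Lemma 6 and (3) give $\Omega\ge n^{-1+\epsilon/2}$.

Place $k=n^{1-o(1)}$ disjoint junctions in each gap between $I$ and $J$. Remove their free vertices, and reveal the labels of each remaining interval up to its own sign. This reveals more than $G$. Up to a known sign, $x_ix_j$ is the product of the bits $b$ along a gap.

On the line, these bits and their data are independent. The posterior mean of the product therefore has expected modulus $(1-\Omega)^k$.

On the ring, the product of all the bits is known. Let $\mu,\mu'$ be the posterior means for the two gaps when this constraint is ignored. Up to known signs, the constraint multiplies the law of the data by $1+\mu\mu'$ and changes the posterior mean to $(\mu+\mu')/(1+\mu\mu')$. Its expected modulus is thus at most $2(1-\Omega)^k$.

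Both bounds tend to zero, which completes the proof of Theorem 1.

### E.2 Near the Kesten–Stigum threshold

Call an edge *open* if it carries an unerased sample in Fact 3. If no open path joins $I$ to $J$, then $x_ix_j$ is uniform given $\tilde Y$ and $G$. By Fact 3 and Pinsker's inequality, it suffices to show that such a path is unlikely.

**Lemma 7.** *Let $d\eta^2=1+\epsilon$, with $\epsilon>0$ below a small absolute constant. Put $\ell=\lceil\epsilon^{-1/2}\log n\rceil$. For large $n$, the probability that no open path crosses a given interval of $\ell r$ vertices is at least $\frac14\exp(-C\epsilon^{5/2}r)$, where $C$ is absolute.*

*Proof.* Take the interval to be $[1,\ell r]$. Define a law $\mathbb P'$ by multiplying the sampling rate by $1-20\epsilon$ on edges with both ends beyond $r/\sqrt\epsilon$. Let $\lambda'_{ij}$ be the resulting rates of unerased samples. For a large constant $A$, put
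$$\psi(y)=Ay^{-2}e^{-\sqrt\epsilon\,y},\qquad\phi_i=\min\{1,\psi(i/r)\}\quad(i>0),\qquad\phi_i=1\quad(i\le0).$$
We claim that
$$\phi_i\ge1-\exp\Big(-\sum_j\lambda'_{ij}\phi_j\Big).\tag{7}$$

We may assume that $\psi(y)<1$ at $y=i/r$, which forces $y$ to be large. Since $\psi''\le(10y^{-2}+2\epsilon)\psi$, the average of $\phi$ over the neighbours of $i$ is at most $(1+10y^{-2}+2\epsilon)\psi(y)$. There are two cases.

* If $y>\epsilon^{-1/2}+1$, the sum in (7) is at most $(1+\epsilon)(1-20\epsilon)(1+12\epsilon)\psi\le\psi$.
* Otherwise $\epsilon\le2y^{-2}$ and $\psi\ge Ae^{-2}y^{-2}$. The sum is then at most $(1+20y^{-2})\psi\le\psi+\psi^2/2\le-\log(1-\psi)$.

This proves (7). Dominating the cluster of $i$ by a Poisson branching process now shows that $i$ is joined to $(-\infty,0]$ with $\mathbb P'$-probability at most $\phi_i$. In particular, a crossing has $\mathbb P'$-probability at most $r\psi(\ell)\le1/2$.

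Explore the open cluster of $(-\infty,0]$ one edge at a time, using only edges that meet the interval. Under $\mathbb P'$, the expected number of its vertices beyond $r/\sqrt\epsilon$ is at most
$$\sum_{i>r/\sqrt\epsilon}\phi_i\le Cr\sqrt\epsilon.$$
Every modified edge that is queried meets one of these vertices. The edges at a vertex have total relative entropy $O(\epsilon^2)$. By the chain rule, the exploration has relative entropy at most $C\epsilon^{5/2}r$ with respect to its original law.

The event $\mathcal B$ of no crossing is determined by the exploration. Hence
$$\mathbb P'(\mathcal B)\log\frac1{\mathbb P(\mathcal B)}\le C\epsilon^{5/2}r+\log2,$$
and $\mathbb P'(\mathcal B)\ge1/2$ gives the lemma. ∎

Take $\epsilon=c_2\min\{1,(\log n)/r\}^{2/5}$. Each gap between $I$ and $J$ contains at least $n^{1-6\beta/5-o(1)}$ such intervals with disjoint edge sets. Each is uncrossed independently with probability at least $\frac14n^{-Cc_2^{5/2}}$. For small $c_2$, every gap therefore contains an uncrossed interval with high probability.

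This proves (2). Together with Theorem 1 and Appendices B–D, it completes Theorems 2 and 3 and Corollary 1.

## Appendix F. Proof of Lemma 5

Let $P$ be the adjacency matrix of $\mathcal L_r$ divided by $2r$. Since $d_0\eta\ge1$,
$$\mathbb EX_e=P_e,\qquad0\le\mathbb EX_e^k\le P_e/(d_0\eta^2)\quad(k\ge2).\tag{8}$$

**The mean.** The local limit theorem for this walk on $\mathbb Z$ is uniform in $r\ge2$. It gives $P^u(a,b)\le C/(r\sqrt u)$ for all $u\ge1$. The regions are far from the ends, so it also gives $P^u(a,b)\asymp1/N$ when $t<u\le2t$ and $a,b$ lie in consecutive regions.

A walk that is not self-avoiding is a shorter walk with a loop inserted at one of at most $2t$ places. Removing such walks changes the normalized path sum by at most $2(C\sqrt t/r)^2=o(1/N)$. Hence $\mathbb EM_{ab}\asymp1/N$.

**Counting diagrams.** Fix $k$ pairs of endpoints $(a_l,b_l)\in U_{j+1}\times U_j$, and let $v$ be the number of distinct vertices among them. Consider $k$ paths with these endpoints, and let $\Gamma$ be their union.

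Suppress every vertex of degree two that is not an endpoint. This leaves a multigraph with the $v$ endpoints, $V$ inner nodes of degree at least three, and $E$ links. A *diagram* is this multigraph together with the set of links used by each path. Put $\ell=E-V$. Counting degrees gives $2E\ge3V+v$, so
$$V+v\le2\ell,\qquad E\le3\ell.$$
We claim that the tuples of paths with a given value of $\ell$ satisfy
$$t^{-k}\sum\ \prod_{e\in\Gamma}P_e\le t^{-k-v}(C_k\vartheta)^\ell.\tag{9}$$

To specify a diagram, choose a spanning forest rooted at the endpoints, then the $\ell$ remaining links, then the links of each path. For each $V$ there are at most $4^{V+v}(V+v)^{2\ell}2^{kE}$ choices. So there are at most $C_k^\ell\ell^{2\ell}$ diagrams in all.

The links have total length at most $2kt$. Put $t'=2kt/\ell\ge1$. At the price of a factor $e^\ell$, we may weight a link of length $u$ by $e^{-u/t'}$ and drop all constraints on lengths and avoidance. Each link then carries the kernel
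$$\sum_{u\ge1}e^{-u/t'}P^u,$$
whose row sums are at most $t'$ and whose entries are at most $C\sqrt{t'}/r$.

Use the entry bound on the $\ell$ links outside the forest, and sum out the inner nodes along the forest. One diagram then contributes at most
$$t^{-k}e^\ell\,t'^{\,V}(C\sqrt{t'}/r)^\ell\le t^{-k}C^\ell\,t'^{\,5\ell/2-v}r^{-\ell}.$$
The factor $\ell^{-5\ell/2}$ in this bound absorbs the number of diagrams, which proves (9).

**Proof of (a).** Expand $\mathbb E\prod_l(M_{a_lb_l}-\mathbb EM_{a_lb_l})$ over tuples of paths. A tuple contributes zero if one of its paths shares no edge with the others. For every other tuple, $\Gamma$ has at most $k/2$ components, so $\ell\ge v-k/2$. By (8), such a tuple contributes at most $2^kt^{-k}\prod_{e\in\Gamma}P_e$ in modulus. By (9), the expectation is therefore
$$O_k(t^{-k-v}\vartheta^{v-k/2}).$$

Now average over $a_l\in S$ and $b_l\in S'$. Each coincidence of endpoints has probability $O_k(1/r)$ and raises the bound by a factor $t/\vartheta\le r$. So for even $k$, the $k$th central moment of $T_{SS'}/r$ is
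$$O_k(t^{-3k}\vartheta^{3k/2})=O_k(N^{-k}\vartheta^{k/2}).$$
Since $\vartheta\le r^{-2\delta}$, Markov's inequality with a large constant $k$ and a union bound prove (a).

**Proof of (b).** Identify all endpoints of $\Gamma$. The result is connected, its cycle space has dimension $\ell$, and each path is an element of that space. If every path has an edge used by no other, these elements are linearly independent, and so $\ell\ge k$.

Otherwise more than $t$ edges are shared, and (8) supplies an extra factor $(1+\epsilon/2)^{-t}=n^{-\omega(1)}$. Combining the two cases with (9),
$$0\le\mathbb E\prod_{l\le k}M_{a_lb_l}\le C_k(t^2/N)^kt^{-v}.\tag{10}$$

Expand $\mathbb E\|RMR'^\top\|_{\rm F}^{2k}$ and apply (10) to $2k$ paths. For $h$ independent uniform points of a cell, the expectation of $t^{-\#\{\text{distinct points}\}}$ is $O_h(t^{-h})$, because $t\le r$. The three kinds of map in $\mathfrak R$ give, respectively:

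* $2k$ uniform points;
* $k$ uniform points and a factor $t^{-k}$;
* one point and a factor $t^{-2k}$.

So each of $R$ and $R'$ contributes $O_k(t^{-2k})$, and
$$\mathbb E\|RMR'^\top\|_{\rm F}^{2k}=O_k(N^{-2k}).$$
Markov's inequality with a large constant $k$ and a union bound prove (b). ∎
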